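# ON THE SUBOPTIMALITY OF PLUG-IN PROCEDURES FOR SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Juditsky and Nemirovski asked whether a convex hypothesis about a smooth signal in white noise can always be tested, and its $L_r$-distance from the signal estimated, more accurately in order than the signal can be recovered. We study this question for *finitely determined* hypotheses, which are defined by a Helly-type property. They include monotonicity for any partial order, and concavity, quasiconcavity and log-concavity in any dimension.

We show that every such hypothesis can be tested faster than the plug-in rate by a power of $\ln n$, for every Hölder smoothness and every $r<\infty$. In the Gaussian sequence model, for $1<r<\infty$, the distance to every convex hypothesis of this kind can be estimated with an error negligible compared with the noise level. For unrestricted convex hypotheses, both parts of the question have a negative answer.

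*AMS 2020 subject classifications.* 62G10, 62G08, 62C20.

*Key words and phrases.* Shape constraints, nonsmooth functionals, minimax risk, Helly property.

## 1. Introduction

A function $f$ on the cube $T=[0,1]^d$ is observed in Gaussian white noise:

$$dX(t)=f(t)\,dt+n^{-1/2}\,dW(t). \tag{1}$$

It is known to lie in the Hölder ball $\Sigma=\Sigma(\beta,L)$. That is, its derivatives of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For a nonempty set $\mathcal M\subset C(T)$ and $1\le r<\infty$, put

$$\Phi_r[f]=\inf\{\|f-g\|_r: g\in\mathcal M\}.$$

There are two problems, and in both we allow randomized procedures.

(I) Estimate $\Phi_r[f]$. The minimax risk is $\mathcal R^*_{\rm est}(n)=\inf_{\widehat F}\sup_{f\in\Sigma}E|\widehat F-\Phi_r[f]|$.

(II) Test $f\in\mathcal M$ against $\Phi_r[f]\ge\varepsilon$. The resolution $\mathcal R^*(n)$ is the infimum of those $\varepsilon$ for which the two worst-case error probabilities over $\Sigma$ can be made to sum to at most $1/8$.

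Substituting an optimal estimate of $f$ into $\Phi_r$ gives

$$\mathcal R^*(n)\le C\,\mathcal R^*_{\rm est}(n)\le C'\mathcal R(n),\qquad \mathcal R(n)=n^{-\beta/(2\beta+d)}.$$

Juditsky and Nemirovski [12] proved that for $d=1$ this plug-in bound is sharp up to a power of $\ln n$ for three cones: nonpositive functions, monotone functions ($\beta\ge1$) and concave functions ($\beta\ge2$). They improved on it by a logarithmic factor for the first cone and left the other two open. They also singled out a general question.

(?) Let $\mathcal M$ be closed and convex. Must $\mathcal R^*_{\rm est}(n)$ be $o(\mathcal R(n))$? Must $\mathcal R^*(n)$ be?

As they put it, the known improvements might reflect a "law of nature" or only the "simplicity" of the examples.

We identify a kind of simplicity that yields a general law. Informally, $\mathcal M$ is *$k$-determined* if a band contains a member of $\mathcal M$ as soon as it does so over every $k$ points. Our results are the following.

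- For every $k$-determined set, convex or not, $\mathcal R^*(n)$ is smaller than $\mathcal R(n)$ by a power of $\ln n$, uniformly in $\mathcal M$ (Theorem 1). This covers all three cones of [12] and their multivariate versions.
- For $1<r<\infty$, the distance from a Gaussian mean to any convex $k$-determined subset of $\mathbb R^N$ can be estimated with error $o(1)$ times the noise level (Theorem 2).
- Both parts of (?) are false in general (Theorem 3). In model (1) they are not even equivalent: for one fixed convex set, the plug-in rate is optimal in (I) and suboptimal in (II).

These results are related to earlier work in three ways.

1. Known improvements on plug-in estimation use an explicit form of the functional or its smoothness. Integrals of a function of $f(t)$ are handled by polynomial approximation in one variable [4, 11, 12, 13, 15], and smooth functionals by bias reduction [14]. Blanchard, Carpentier and Gutzeit [3] study convex hypotheses in $\mathbb R^N$ and improve on the plug-in test for sets with rounded boundary. The shape tests of [2, 6] are analyzed in uniform-type distances. We know of no earlier general improvement for sets with a nonsmooth boundary and interacting constraints. From [12, 15] we take the unbiased estimation of trigonometric functions.

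2. In property testing, Helly-type conditions are known to give testers that read a sublinear number of values; see [10] for partial orders and [5] for constraints with a near-unanimity polymorphism. We borrow the observation that a distant input has many disjoint violations. In that setting values are read exactly, so one violation proves the alternative. Here the relevant violations are smaller than the noise and are hidden among as many as $N^k$ candidates, where $N$ is the number of cells at the working bandwidth.

3. We reduce the candidates to a sparse family by studying a posterior distribution. That a little information weakens posterior correlations is the idea of the pinning lemmas [16, 17]. Our reduction is also close in spirit to sunflower arguments [9] and hypergraph containers [1, 18]. The counterexamples use Wyner's soft covering [19]. A separation between testing and distance estimation is known in the query model [8].

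Sections 2 and 3 state the results on testing and on estimation. The three theorems are proved in Sections 4, 5 and 6, each with its own auxiliary notation.

## 2. Upper bound on $\mathcal R^*(n)$

In the following definition $T$ may also be a finite set.

**DEFINITION.** A nonempty set $\mathcal M\subset C(T)$ is *$k$-determined* if the following holds for all $g_-,g_+\in C(T)$. Suppose that for any $k$ points, not necessarily distinct, some $g\in\mathcal M$ satisfies $g_-\le g\le g_+$ at these points. Then for every $\epsilon>0$ some $g\in\mathcal M$ satisfies $g_--\epsilon\le g\le g_++\epsilon$ on $T$.

Here are the main examples.

(i) A set closed under pointwise maximum and minimum is 2-determined, by Stone's classical argument. Let $g_{s,t}$ fit the band at $s$ and $t$. A finite minimum over $t$ gives $g_s\le g_++\epsilon$ with $g_s(s)\ge g_-(s)$, and a finite maximum over $s$ gives $g$. This covers sign constraints, monotonicity for an arbitrary partial order, and any prescribed modulus of continuity.

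(ii) The concave, the quasiconcave and the nonnegative log-concave functions form $(d+2)$-determined sets. The least majorant of $g_-$ of the given shape is continuous on the cube. By Carathéodory's theorem, its value at $t$ is forced by the values of $g_-$ at $d+1$ points, so it is at most $g_+(t)$.

(iii) A nonempty set given by any family of inequalities $\sum_{j\le k}a_jg(t_j)\le b$ with $a_j\ge0$ is $k$-determined: take $g=g_-$.

**THEOREM 1.** *Let $\beta,L>0$, $1\le r<\infty$ and $d,k\ge1$. There are $C$ and $n_0$, depending only on these parameters, such that for every $k$-determined set $\mathcal M$ and all $n\ge n_0$,*

$$\mathcal R^*(n)\le C\Big(n\,(\ln n)^{2^{-k}}\Big)^{-\beta/(2\beta+d)}.$$

**REMARK.** By the lower bound of [12] recalled above, no general theorem of this kind can gain more than a power of $\ln n$. We do not claim that the exponent $2^{-k}$ is sharp. The procedures in Theorems 1 and 2 come from the minimax theorem, and we make no claim about their computational cost.

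## 3. Distance to a convex set

Consider the sequence model

$$Y=\theta+\xi,\qquad \theta\in\mathbb R^N,\quad \xi\sim\mathcal N(0,I), \tag{2}$$

with the normalized norm $\|x\|_r=(N^{-1}\sum_i|x_i|^r)^{1/r}$. The minimax risk of recovering $\theta$ is of order one. For $K\subset\mathbb R^N$, put $F_K(\theta)=\inf_{z\in K}\|\theta-z\|_r$.

**THEOREM 2.** *Let $1<r<\infty$ and $k\ge1$. Then*

$$\omega_N=\sup_K\,\inf_{\widehat F}\,\sup_{\theta\in\mathbb R^N}E|\widehat F(Y)-F_K(\theta)|\longrightarrow0\qquad(N\to\infty),$$

*where $K$ runs over all closed convex $k$-determined subsets of $\mathbb R^N$. For $r=1$ the same holds with $F_K$ replaced by $\min\{F_K,c\}$, for any fixed $c>0$.*

The theorem applies, for instance, to the isotonic cone of every partial order, and to concave regression on every design in $\mathbb R^d$. No smoothness of $\theta$ is needed. Our proof gives only extremely slow convergence.

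**COROLLARY.** *Let $\mathcal M$ be the cone of coordinatewise nondecreasing functions on $[0,1]^d$, and let $\beta\le1$ and $1<r<\infty$. Then $\mathcal R^*_{\rm est}(n)=o(\mathcal R(n))$.*

**PROOF.** Divide $T$ into $N=h^{-d}$ equal cubes. The vector $\bar f$ of cell averages is observed with noise level $\sqrt{N/n}$. Let $K$ be the isotonic cone of the grid. Averaging maps $\mathcal M$ into $K$, and monotone step functions lie in the $L_r$-closure of $\mathcal M$. Hence $F_K(\bar f)\le\Phi_r[f]\le F_K(\bar f)+Ch^\beta$, and the risk is at most $Ch^\beta+\omega_N\sqrt{N/n}$. Take $h\sim\epsilon n^{-1/(2\beta+d)}$, let $n\to\infty$, and then let $\epsilon\to0$. □

We do not extend the corollary to larger $\beta$ or to concavity. Part (a) of the next result shows that any such extension must use more than finite determinacy.

**THEOREM 3.** *Let $d=1$, $\beta,L>0$ and $1\le r<\infty$.*

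(a) *There is a closed convex set $\mathcal M\subset C[0,1]$, $k$-determined with $k=k(r)$, for which $\liminf_n\mathcal R^*_{\rm est}(n)/\mathcal R(n)>0$.*

(b) *There is a closed convex set $\mathcal M\subset C[0,1]$ for which $\liminf_n\mathcal R^*(n)/\mathcal R(n)>0$.*

The sets do not depend on $n$. The distance to a convex set is convex and 1-Lipschitz, so (a) also refutes the version of (?) posed in [12] for convex functionals. By Theorem 1, the set in (a) can still be tested with a logarithmic gain. There is no conflict with Theorem 2, because its constraints involve vastly more locations than there are cells at the statistical bandwidth.

## 4. Proof of Theorem 1

We put a prior on the null hypothesis and spend a small part of the data on updating it. After the update, each small group of cells is nearly uncorrelated with all small groups outside a limited neighborhood. A pattern forbidden by the null has negligible posterior probability. If it splits into nearly independent clusters, then one of the clusters must itself be improbable. There are few clusters, so the number of improbable ones present in the signal can be estimated. This number is our test statistic.

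### 4.1. Preliminaries

We use the minimax theorem [7] in the following form. If $R_\theta$ are convex lower semicontinuous real functions on a compact convex set $\mathcal D$, then

$$\min_{\mathcal D}\sup_\theta R_\theta=\sup_\pi\min_{\mathcal D}\int R_\theta\,\pi(d\theta),$$

where $\pi$ runs over finitely supported priors. Our sets $\mathcal D$ will be weak-\* compact subsets of $L_\infty$.

The next lemma says that a bounded variable is seldom correlated with something about to be learned. We write $E_t$ and $\operatorname{Cov}_t$ for conditioning on $\mathcal F_t$.

**LEMMA 4.1.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_J$ be $\sigma$-fields, let $0\le Z\le1$, and let $\Omega_t\in\mathcal F_t$. Suppose that for each $t<J$ there are a variable $W_t$ with $|W_t|\le1$ and an $\mathcal F_{t+1}$-measurable $S_t$ such that, on $\Omega_t$,*

$$|\operatorname{Cov}_t(Z,W_t)|\ge\delta,\qquad E_t|S_t-W_t|\le\delta/2 .$$

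*Then $\sum_{t<J}P(\Omega_t)\le\delta^{-2}$.*

**PROOF.** We may truncate $S_t$ to $[-1,1]$. Put $Z_t=E_tZ$. On $\Omega_t$,

$$\delta/2\le|\operatorname{Cov}_t(Z,S_t)|=|E_t[(Z_{t+1}-Z_t)S_t]|\le\big(E_t(Z_{t+1}-Z_t)^2\big)^{1/2}.$$

Square, take expectations and use $\sum_tE(Z_{t+1}-Z_t)^2\le\operatorname{Var}Z\le1/4$. □

### 4.2. Reduction to sequences

Constants $C$ depend only on $\beta,L,r,d,k$, and $|\cdot|$ denotes the maximum norm of a vector. Put

$$\sigma=(\ln n)^{-2^{-k-1}},\qquad h^{-1}=\big\lceil(n/\sigma^2)^{1/(2\beta+d)}\big\rceil,\qquad N=h^{-d},$$

$$M=\ln n,\qquad \eta=(\sigma/M)^r .$$

We must prove that $\mathcal R^*(n)\le Ch^\beta$.

Divide $T$ into $N$ cubes $T_i$ of side $h$, and call the indices $i$ *sites*. Let $\theta_i(f)\in\mathbb R^m$ be $\sqrt n$ times the coefficient vector of $f$ in an orthonormal basis of the polynomials of degree less than $\beta$ on $T_i$. Since $\sqrt{N/n}\le Ch^\beta/\sigma$, Taylor's formula gives, for $f,g\in\Sigma$,

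$$\sup_{T_i}|f-g|\le Ch^\beta\big(1+\sigma^{-1}|\theta_i(f)-\theta_i(g)|\big). \tag{3}$$

Model (1) provides $\theta(f)$ in standard Gaussian noise. Adding and subtracting independent noise yields two independent observations, each with law $\mathcal N(\theta(f),2I)$. Round the first to an integer vector $\bar\theta$. With probability $1-o(1)$,

$$\theta=\theta(f)-\bar\theta\in Q=[-M,M]^{mN}.$$

We condition on $\bar\theta$ and subtract it from the second observation, which becomes $Y\sim\mathcal N(\theta,2I)$. The null hypothesis becomes

$$\Theta=\{\theta(g)-\bar\theta: g\in\mathcal M\cap\Sigma\}\cap Q .$$

If $\Theta$ is empty we reject.

### 4.3. The problem for sequences

Put $A=1+2^{(k+1)(km+1)}$. A nonempty set $e$ of at most $k$ sites is a *witness* for $\theta$ if $|\theta_e-\theta'_e|>A\sigma$ for all $\theta'\in\Theta$. Let $\Theta_1$ consist of those $\theta\in Q$ that have at least $\eta N$ disjoint witnesses.

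**PROPOSITION 4.1.** *There is a test of $\Theta$ against $\Theta_1$ whose two worst-case error probabilities tend to zero, uniformly over nonempty $\Theta\subset Q$.*

*4.3.1. From Proposition 4.1 to Theorem 1.* It suffices to show that $\theta\in Q\setminus\Theta_1$ implies $\Phi_r[f]\le Ch^\beta$. Let $U$ be the union of a maximal disjoint family of witnesses, so that $|U|\le k\eta N$.

Take any $k$ points of $T$. Their sites outside $U$ do not form a witness. So some $\theta'\in\Theta$ is within $A\sigma$ of $\theta$ on those sites, and it is within $2M$ of $\theta$ on all sites. By (3), some $g\in\mathcal M$ satisfies $|f-g|\le y$ at the $k$ points, where

$$y=Ch^\beta\Big(1+A+\frac{2M}{\sigma}\sum_{i\in U}\mathbb 1_{T_i}\Big).$$

Choose a continuous $y'\ge y$ with $\|y'\|_r\le2\|y\|_r$, and apply the definition to the band $f\pm y'$. We get

$$\Phi_r[f]\le2\|y\|_r\le Ch^\beta\big(1+M\sigma^{-1}(k\eta)^{1/r}\big)\le Ch^\beta .$$

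### 4.4. Proof of Proposition 4.1

Fix a finitely supported prior $\pi$ on $\Theta$. We construct a test with small $\pi$-average error on $\Theta$ and small worst-case error on $\Theta_1$, with bounds independent of $\pi$ and $\Theta$. The minimax theorem, applied to the set of tests obeying the bound on $\Theta_1$, then gives the proposition.

*4.4.1. Patterns.* Let $\mathcal A=\sigma\mathbb Z^m\cap[-M,M]^m$. A *pattern* $c=(I,\alpha)$ consists of a nonempty set $I$ of at most $k$ sites, called its support, and a vector $\alpha\in\mathcal A^I$. For a positive integer $q$, put

$$\psi_c(\theta)=\prod_{i\in I}\prod_{l=1}^m\operatorname{sinc}^{2q}\Big(\frac{\theta_{il}-\alpha_{il}}{\sigma}\Big),\qquad \operatorname{sinc}x=\frac{\sin x}{x},$$

$$\gamma=2^{-kmq},\qquad\rho=2^{-q}\gamma,\qquad\delta=\rho^{k+1},\qquad B=\exp(4kmq^2/\sigma^2).$$

These functions have two properties.

**P.1.** We have $0\le\psi_c\le1$. Moreover, $\psi_c(\theta)\ge\gamma$ if $|\theta_I-\alpha|\le\sigma$, and $\psi_c(\theta)\le\delta$ if $|\theta_I-\alpha|\ge(A-1)\sigma$.

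This follows from $\sin^21>1/2$ and $|\operatorname{sinc}x|\le1/|x|$.

**P.2.** There is an unbiased estimate $\widehat\psi_c(Y_I)$ of $\psi_c(\theta)$ with $|\widehat\psi_c|\le B$.

Indeed, $\operatorname{sinc}^{2q}(x/\sigma)=E_\omega\cos\omega x$, where $\omega$ is a sum of $2q$ independent uniform variables on $[-1/\sigma,1/\sigma]$. If $X\sim\mathcal N(x,2)$, then $E_\omega[e^{\omega^2}\cos\omega X]$ is an unbiased estimate of this quantity. Multiply these estimates over the coordinates.

*4.4.2. The stages.* Initially all sites are *closed*. To *open* site $i$ is to read $Y_i$. Let $E_t$ and $\operatorname{Cov}_t$ refer to the posterior obtained from $\pi$ and the sites opened so far. Bayes' formula defines this posterior for any data, and it is always supported on $\Theta$.

We build graphs $G_1\subset\dots\subset G_{k+1}$ on the sites, with nonrandom degree bounds $D_s$. The graph $G_1$ has no edges, and $D_1=1$. Stage $s=1,\dots,k$ consists of three steps. All parameters below depend on $s$.

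*Step 1.* A *cluster* is a pattern whose support is connected in $G_s$. Each site lies in at most $H=(kD_s|\mathcal A|)^k$ clusters. Set

$$q=q_s=\lceil\log_2(H\eta^{-1}\ln n)\rceil,\quad J=\lceil\rho^{-1}\delta^{-2}\rceil,\quad p=\frac{\eta}{J\ln n},\quad \ell=\lceil4B^2p^{-k}\delta^{-2}\rceil .$$

*Step 2.* In one *round*, each closed site is opened independently with probability $p$. After $t$ rounds, say that a pattern $c'$ *opposes* a cluster $c$ if all sites of $c'$ are closed and

$$\operatorname{Cov}_t(\psi_c,\psi_{c'})<-\delta .$$

Call $c$ *exposed* if it is opposed by $\ell$ patterns with disjoint supports.

If $c_1,\dots,c_\ell$ are such patterns, with supports $I_1,\dots,I_\ell$, put

$$W_t=\frac1\ell\sum_j\psi_{c_j}(\theta),\qquad S_t=\frac1\ell\sum_jp^{-|I_j|}\,\mathbb 1\{I_j\text{ is opened in round }t+1\}\,\widehat\psi_{c_j}.$$

Given $\theta$ and the past, $S_t$ has mean $W_t$ and variance at most $B^2p^{-k}/\ell\le\delta^2/4$. Apply Lemma 4.1 to each of the at most $NH$ clusters, with $\theta\sim\pi$. There is then a nonrandom $t<J$ at which

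$$E\,\#\{\text{exposed clusters}\}\le NH\rho . \tag{4}$$

The stage runs for exactly this number of rounds. A cluster is *flagged* if it is then exposed or has $E_t\psi_c\le\rho$.

*Step 3.* For each unexposed cluster $c$, take a maximal family of opposing patterns with disjoint supports. Let $X(c)$ be the union of their supports. Then $|X(c)|\le k\ell$, and no pattern supported outside $X(c)$ opposes $c$.

Let each site of $c$ point to every site of $X(c)$. A site points to at most $k\ell H$ sites. Call a site *popular* if more than $4k^2\ell H/\eta$ sites point to it. There are at most $\eta N/(4k)$ popular sites.

Obtain $G_{s+1}$ from $G_s$ by joining distinct sites $i,i'$ whenever $i$ points to $i'$ and $i'$ is not popular. We may take

$$D_{s+1}=D_s+k\ell H(1+4k/\eta).$$

*4.4.3. Size of the parameters.* The definitions give $q_1=O(\ln\ln n)$ and $q_{s+1}\le Cq_s^2/\sigma^2$, where $q_{k+1}$ is defined as in Step 1. Therefore

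$$q_{k+1}\le(C/\sigma^2)^{2^k-1}q_1^{2^k}\le C(\ln n)^{1-2^{-k}}(\ln\ln n)^{2^k}=o(\ln N).$$

Consequently $H$, $B$ and $1/\gamma$ are $N^{o(1)}$ at every stage. Also $\rho<1/k$ for large $n$.

*4.4.4. The test.* Put

$$\Gamma=\sum_{s=1}^k\frac1\gamma\sum_c\psi_c(\theta),$$

where the inner sum is over the clusters flagged at stage $s$ whose sites are never opened. Replace $\psi_c$ by $\widehat\psi_c$ to obtain $\widehat\Gamma$. We reject if $\widehat\Gamma>\eta N/4$.

Given $\theta$ and the history of the stages, $\widehat\Gamma$ is unbiased for $\Gamma$. Each stage contributes at most $NH$ terms. Each term is bounded by $B/\gamma$ and is independent of all but $kH$ terms of that stage. The conditional variance is thus at most $N^{1+o(1)}$, and $\widehat\Gamma-\Gamma=o_P(\eta N)$ uniformly.

Under $\pi$, the definition of a flagged cluster and (4) give

$$E\,\Gamma\le\sum_s2NH\rho/\gamma\le2k\eta N/\ln n .$$

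So the probability of rejection tends to zero.

*4.4.5. Concluding the proof.* Let $\theta\in\Theta_1$. The expected number of opened sites is at most $k\eta N/\ln n$. Over all stages, at most $\eta N/4$ sites are popular. Hence, with probability $1-o(1)$, at least $\eta N/2$ disjoint witnesses contain no opened or popular site. We show that each such witness $e$ contributes at least 1 to $\Gamma$.

The number of components of the induced graph $G_s[e]$ is nonincreasing in $s$ and lies in $\{1,\dots,k\}$. So for some $s\le k$, the graphs $G_s[e]$ and $G_{s+1}[e]$ have the same components $I_1,\dots,I_l$. Round $\theta$ to $\mathcal A$, with error at most $\sigma$, on each component. This gives clusters $c_1,\dots,c_l$ of stage $s$ with $\psi_{c_j}(\theta)\ge\gamma$. It remains to show that one of them is flagged.

Suppose none is. The set $X(c_j)$ does not meet $e\setminus I_j$, since otherwise $G_{s+1}$ would join two components. For $j<l$, the pattern $c_{j+1}\cup\dots\cup c_l$ therefore does not oppose $c_j$. At the end of stage $s$ we thus have

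$$E_t\prod_{i\ge j}\psi_{c_i}\ge\rho\,E_t\prod_{i>j}\psi_{c_i}-\delta .$$

By induction,

$$E_t\prod_{i\le l}\psi_{c_i}\ge\rho^k-(k-1)\delta>\delta .$$

But $e$ is a witness, so by P.1 this product is at most $\delta$ everywhere on $\Theta$. This is a contradiction. Hence $\Gamma\ge\eta N/2$ with probability $1-o(1)$, and the test rejects with probability $1-o(1)$. □

## 5. Proof of Theorem 2

Let $y$ be the vector of absolute residuals of the projection on $K$. We replace each $y_i$ by its posterior mean given a bounded number of coordinates of the signal. The norm of the new vector can be estimated, because its $r$th power is a sum of local terms. By Jensen's inequality this norm is not too large on average. The main work is to show, by duality, that it is not too small.

### 5.1. Setup

Write $F=F_K$. It suffices to show that the Bayes risk tends to zero uniformly over $K$ and over finitely supported priors. Indeed, truncating an estimate to $[F(Y)-C,F(Y)+C]$ costs at most $E(\|\xi\|_r-C)_+$, which is small for large $C$, uniformly in $N$. The minimax theorem applies to the truncated estimates.

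By randomization, $Y$ generates any finite number of observations $Y^j\sim\mathcal N(\theta,2^{j+1}I)$, $j=0,1,\dots$, independent given $\theta$. This is possible because their precisions sum to less than one. Let $\mathcal F_j=\sigma(Y^0,\dots,Y^j)$.

Fix $\varepsilon>0$. We introduce *unobserved* variables

$$u_i=\frac{2M}{m}\sum_{l=1}^m\epsilon_{il}.$$

Given $\theta$ and the observations, the $\epsilon_{il}$ are independent signs with mean $\frac12\sin((\theta_i-Y_i^0)/M)$. For $x=Y^0+u$ we have

$$E\|x-\theta\|_r\le C_r(M^{-2}+Mm^{-1/2})\le\varepsilon,$$

if first $M\ge1$ and then $m$ are large. So it suffices to estimate $F(x)$. From now on we condition on $Y^0$, and all bounds are uniform in its value.

We have $|u_i|\le2M$, and each of the $m+1$ values of $u_i$ has conditional probability at least $\gamma=4^{-m}$. Hence, for every set $B$ and every possible value $\omega$ of $u_B$,

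$$P\{u_B=\omega\mid\mathcal F_j\}\ge\gamma^{|B|}. \tag{5}$$

**LEMMA 5.1.** *Let sets $B_l$ and functions $\phi_l(u_{B_l})$ be chosen on the basis of $\mathcal F_j$. Suppose that $|B_l|\le D$, that each set meets at most $D$ of the sets, and that $|\phi_l|\le b_l$. Then some $\mathcal F_{j+1}$-measurable $S$ satisfies*

$$E\Big[\Big(S-\sum_l\phi_l\Big)^2\,\Big|\,\mathcal F_j\Big]\le C(j,D,M,m)\sum_lb_l^2 .$$

**PROOF.** Each $P\{u_i=\omega\mid\theta\}$ is a trigonometric polynomial in $\theta_i$. As in P.2, it has a bounded unbiased estimate based on $Y_i^{j+1}$. Products and sums of these give estimates $\widehat\phi_l$ with $|\widehat\phi_l|\le Cb_l$. Given $\theta$ and $\mathcal F_j$, the differences $\widehat\phi_l-\phi_l$ are centered, and they are independent for disjoint sets. Take $S=\sum_l\widehat\phi_l$. □

### 5.2. Localization

Let $V$ be a finite set containing $\{1,\dots,N\}$. For $B\subset V$, the symbol $u_B$ means $u_{B\cap\{1,\dots,N\}}$. Given variables $\zeta_v\in[0,1]$, $v\in V$, and a time $j$, put

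$$\mu_v(B)=E[\zeta_v\mid\mathcal F_j,u_B].$$

This is defined for nonrandom $B$. A random set is substituted afterward, without conditioning on how it was chosen.

**PROPOSITION 5.1.** *Let $0<\alpha<1$, $\Lambda\ge1$ and $j_0\ge0$. Suppose that $|V|\le\Lambda N$ and that the $\zeta_v$ are determined by $u$ and $\mathcal F_{j_0}$. Let $e\subset V$ be a random set with $|e|\le2k$ such that*

$$P\{e\cap U\ne\emptyset\}\le\Lambda\,(E|U|/N)^{1/r} \tag{6}$$

*for every $U\subset V$ determined by $u$ and the observations.*

*Then there are a constant $D=D(\alpha,\Lambda,j_0,k,r,M,m)$, a nonrandom $j\in[j_0,D]$, and $\mathcal F_j$-measurable sets $B(v)\ni v$ with the following properties. Each set has at most $D$ elements and meets at most $D$ of the sets. With probability at least $1-4\alpha$,*

$$|\mu_v(B(e))-\mu_v(B(v))|\le2\alpha\quad\text{for all }v\in e,\qquad\text{where } B(e)=\bigcup_{v\in e}B(v). \tag{7}$$

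**PROOF.** Put $\eta=\Lambda^{-1}(\alpha/\Lambda)^r$. By (6), a set $U$ with $E|U|\le\eta|V|$ meets $e$ with probability at most $\alpha$. Below, "bounded" means bounded in terms of the arguments of $D$.

*Step 1.* We build increasing graphs $G_s$ on $V$ and bounded nonrandom times $t_s$. The graph $G_s$ will be $\mathcal F_{t_s}$-measurable, with degrees less than a bounded number $D_s$. Start with no edges, $D_1=1$ and $t_1=j_0$.

At stage $s$, let $B^\rho(v)$ be the ball of radius $\rho$ in $G_s$, and set

$$R=\lceil2^{D_s}/(\eta\alpha^2)\rceil,\qquad \nu=D_s^R,\qquad \delta=\alpha\gamma^{2k\nu}/2 .$$

Thus $|B^R(v)|\le\nu$. Associate with $v$ the variables

$$\mathbb 1\{u_A=\omega\}\quad\text{and}\quad\zeta_v\mathbb 1\{u_A=\omega\},\qquad A\subset B^R(v).$$

There are at most $\nu'=2(m+2)^\nu$ of them. Call such a variable $Z$ *exposed* at time $t$ if there are $\ell$ disjoint sets $A'$, each of size at most $2k\nu$ and each admitting a value $\omega'$ with

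$$|\operatorname{Cov}_t(Z,\mathbb 1\{u_{A'}=\omega'\})|>\delta . \tag{8}$$

Let $J=\lceil\nu'/(\eta\delta^2)\rceil$. By Lemma 5.1 we can choose a bounded $\ell$ such that, for all $t<t_s+J$, any signed average of $\ell$ such indicators can be estimated at time $t+1$ with conditional mean error at most $\delta/2$.

Call $v$ *bad* if one of its variables is exposed. Lemma 4.1 gives a time $t_{s+1}\in[t_s,t_s+J)$ at which the expected number of bad vertices is at most $\eta|V|$.

At that time, let $v$ be a vertex that is not bad. For each of its variables take a maximal disjoint family of sets satisfying (8). Let $X(v)$ be the union of all these sets and $B^R(v)$. Then $X(v)$ has bounded size, and (8) fails for every $A'$ of size at most $2k\nu$ that is disjoint from $X(v)$.

Let $v$ point to $v'$ if $B^R(v')$ meets $X(v)$. Each vertex points to at most a bounded number $D'$ of vertices. Call $v'$ *popular* if more than $D'/\eta$ vertices point to it. At most $\eta|V|$ vertices are popular. Form $G_{s+1}$ by adding an edge between distinct $v,v'$ whenever $v$ points to $v'$ and $v'$ is not popular. The degrees remain bounded.

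*Step 2.* The set $e$ contains at most $2k^2$ pairs. So there is a nonrandom $s\le\lceil2k^2/\alpha\rceil$ with

$$P\{G_{s+1}[e]\ne G_s[e]\}\le\alpha .$$

Fix this stage and put $j=t_{s+1}$. For each $v$, the sequence $\mu_v(B^\rho(v))$ is a martingale in $\rho$ with values in $[0,1]$. Hence, for some nonrandom $\rho<R$,

$$\sum_vE\big(\mu_v(B^{\rho+1}(v))-\mu_v(B^\rho(v))\big)^2\le|V|/R . \tag{9}$$

Define $B(v)=B^\rho(v)$. Each of these sets meets at most $\nu^2$ of the sets.

Consider the unions $A$ of $B(v)$ with the sets $B(v')$ of some of the $G_s$-neighbors $v'$ of $v$. There are at most $2^{D_s}$ such unions. Each lies between $B^\rho(v)$ and $B^{\rho+1}(v)$, so $E(\mu_v(A)-\mu_v(B(v)))^2$ is at most the $v$th term of (9).

Call $v$ *unsettled* if $|\mu_v(A)-\mu_v(B(v))|>\alpha$ for one of these unions. By Chebyshev's inequality, the expected number of unsettled vertices is at most $2^{D_s}|V|/(R\alpha^2)\le\eta|V|$.

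*Step 3.* With probability at least $1-4\alpha$, we have $G_{s+1}[e]=G_s[e]$, and $e$ contains no bad, popular or unsettled vertex. Assume this, and take $v\in e$.

Write $B(e)=A\cup A'$. Here $A$ comes from $v$ and its neighbors in $e$, and $A'$ comes from the other vertices of $e$. Since $v$ points to none of the latter, $A'$ is disjoint from $X(v)\supset A$. So (8) fails for $A'$.

Let $\mu$ be the value of $\mu_v(A)$ on $\{u_A=\omega\}$. The variable $(\zeta_v-\mu)\mathbb 1\{u_A=\omega\}$ is centered given $\mathcal F_j$. Therefore, for all $\omega,\omega'$,

$$\big|E_j[(\zeta_v-\mu)\mathbb 1\{u_A=\omega\}\mathbb 1\{u_{A'}=\omega'\}]\big|\le2\delta .$$

By (5), the conditional probability of $\{u_A=\omega,\ u_{A'}=\omega'\}$ is at least $\gamma^{2k\nu}$. Dividing by it gives $|\mu_v(B(e))-\mu_v(A)|\le\alpha$. As $v$ is not unsettled, (7) follows. □

### 5.3. From Proposition 5.1 to Theorem 2

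Let $z^0$ be a point of $K$ nearest to $Y^0$.

*5.3.1. Large distances.* Suppose that $F(Y^0)>H_0$, where $H_0$ is a large constant. For $r=1$ take $H_0=c+2M$; then $\min\{F(x),c\}=c$.

For $r>1$, let $\mathcal L$ be a linear functional of norm one with $\mathcal L(Y^0-z)\ge F(Y^0)$ for all $z\in K$. It attains its norm at $Y^0-z^0$. By the uniform smoothness of $L_r$, for $H_0=H_0(r,M,\varepsilon)$ large enough,

$$F(Y^0)+\mathcal L(u)\le F(x)\le\|Y^0-z^0+u\|_r\le F(Y^0)+\mathcal L(u)+\varepsilon .$$

The coefficients of $\mathcal L$ are at most $N^{-1/r}$ in absolute value, and their absolute values sum to at most 1. Lemma 5.1 thus estimates $\mathcal L(u)$ with mean square error $O(N^{-1/r})$.

We may now assume that $F(Y^0)\le H_0$. Put $H=H_0+2M$, so that $F(x)\le H$.

*5.3.2. Duality.* Let $z(u)$ be a point of $K$ nearest to $x$, and put

$$y_i=|x_i-z_i(u)|,\qquad w_i^1=|Y_i^0-z_i^0|+2M .$$

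Then $\|y\|_r=F(x)$ and $\|w^1\|_r\le H$.

Call $(a,b)$ *valid* if $a$ has at most $k$ nonzero entries and $\sum_ia_iz_i\le b$ on $K$. Its violation is $\Delta(u)=\sum_ia_ix_i-b$. For every value of $u$,

$$\Delta(u)\le\sum_i|a_i|y_i,\qquad \Delta(u)\le\sum_i|a_i|w^1_i . \tag{10}$$

Conversely, suppose that a vector $y'\ge0$ satisfies $\Delta(u)\le\sum_i|a_i|y'_i$ for all valid pairs. On any $k$ coordinates, the box $x\pm y'$ cannot be strictly separated from the projection of $K$, so it meets the closure of that projection. Since $K$ is $k$-determined, $F(x)\le\|y'\|_r$.

Fix $\tau\in(0,1)$ and suppose that $F(x)>\tau$. Every $y'\ge0$ with $\|y'\|_r\le F(x)-\tau$ then breaks one of these inequalities. By compactness and the minimax theorem, a single finite nonnegative combination of them is broken by all such $y'$. After rescaling we obtain a finite family of valid pairs, depending on $u$, with

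$$\sum\Delta(u)\ge F(x)-\tau,\qquad \|\lambda\|_{r'}\le1,\qquad\text{where }\lambda_i=N\sum|a_i| .$$

Here the sums are over the family, and $r'$ is the conjugate exponent. If $F(x)\le\tau$, take the empty family. Pairs with $a=0$ may be discarded.

Given $u$, and independently of everything else, select a pair of the family with probability $H^{-1}\sum_i|a_i|w_i^1$. By Hölder's inequality these probabilities sum to at most one. Rescale the selected pair so that $\sum_i|a_i|w_i^1=1$. With the remaining probability take $(0,0)$.

By (10), the resulting random pair has violation at most 1 at every value of $u$. It also satisfies

$$H\,E[\Delta(u)\mid u]\ge F(x)-\tau,\qquad H\,E[\,|a_i|\mid u]=\lambda_i/N . \tag{11}$$

*5.3.3. Weights.* A coordinate with a tiny coefficient $a_i$ can still matter if $y_i$ is large. To account for this, we build times $j_s$, thresholds $\kappa_s$, and $\mathcal F_{j_s}$-measurable weights $w^s$ with $\|w^s\|_r\le sH$. Start with $j_1=0$, $\kappa_1=\tau/k$ and $w^1$ as above. Put

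$$I_0=\{i:|a_i|\ge\tau/(4kM)\},\qquad I_s=\{i:|a_i|w_i^s\ge\kappa_s\}\quad(s\ge1).$$

At step $s$, let $V$ consist of $\{1,\dots,N\}$ and a pool of $\lceil N(1+(sH)^r)\rceil$ further indices. Assign $n_i=\lceil(w_i^s)^r\rceil$ distinct indices of the pool to each $i$, and call them the *copies* of $i$. For a copy $v$ of $i$, put

$$\zeta_v=\min\{1,\kappa_sy_i/w_i^s\}.$$

For all other $v$, put $\zeta_v=0$. Let $e$ consist of $I_0$ and one uniformly chosen copy $v(i)$ of each $i\in I_s$.

We check (6). Condition on $u$ and the observations, and use (11) with Markov's inequality. An index $i\le N$ belongs to $e$ with probability at most $4kM\lambda_i/(\tau N)$. A given copy of $i$ belongs to $e$ with probability at most $\lambda_iw^s_i/(\kappa_sNn_i)$. If $U$ contains $n_i'$ copies of $i$, then $(w_i^sn_i'/n_i)^r\le n_i'$. Hölder's inequality therefore bounds the conditional probability that $e$ meets $U$ by

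$$(4kM/\tau+1/\kappa_s)(|U|/N)^{1/r}.$$

Jensen's inequality now gives (6).

Apply Proposition 5.1 with $j_0=j_s$ and $\alpha=\tau\kappa_s/s$. It provides $D$, a time $j_{s+1}$ and sets $B(v)$. Put

$$w^{s+1}=w^s+E[y\mid\mathcal F_{j_{s+1}}],\qquad\kappa_{s+1}=\kappa_s\gamma^{2kD}.$$

The sets $I_1\subset I_2\subset\cdots$ have at most $k$ elements. So for some nonrandom $s\le\lceil k/\tau\rceil$ we have $P\{I_{s+1}\ne I_s\}\le\tau$. Fix this step and write $w=w^s$, $\kappa=\kappa_s$ and $j=j_{s+1}$. The numbers $D$, $j$ and $1/\kappa$ are bounded independently of $N$, $K$ and the prior.

*5.3.4. A local approximation of the distance.* Define $G\ge0$ by

$$G^r=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{v\text{ copy of }i}\Big(\frac{w_i}{\kappa}\,\mu_v(B(v))\Big)^r .$$

We have $w_i\zeta_v/\kappa\le y_i$, and $B(v)$ is $\mathcal F_j$-measurable. Jensen's inequality gives

$$E\,G^r\le E\,F(x)^r . \tag{12}$$

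For a bound in the other direction, fix a possible value of $(a,b)$ and of the copies $v(i)$. At every value of $u$,

$$\Delta(u)\le\sum_{i\in I_s}|a_i|\frac{w_i}{\kappa}\zeta_{v(i)}+\sum_{i\notin I_s}|a_i|y_i .$$

Indeed, if some $\zeta_{v(i)}$ equals 1, the first sum is at least 1. Otherwise this is (10).

Take the expectation given $\mathcal F_j$ and $u_B$, for a fixed $B\supset I_0$ with $|B|\le2kD$. The left side changes by at most $4M\sum_{i\notin I_0}|a_i|\le\tau$. By (5),

$$E[y_i\mid\mathcal F_j,u_B]\le\gamma^{-2kD}w_i^{s+1}.$$

So if $I_{s+1}=I_s$, the second sum contributes at most $k\kappa\le\tau$, and

$$\Delta(u)\le2\tau+\sum_{i\in I_s}|a_i|\frac{w_i}{\kappa}\mu_{v(i)}(B).$$

This holds for all the fixed choices and all values of $u$. We may therefore substitute the random pair, the random copies and $B=B(e)$.

Let $\Omega$ be the event that $I_{s+1}\ne I_s$ or that (7) fails. Then $P(\Omega)\le5\tau$. Since $\Delta(u)\le1$ on $\Omega$, we always have

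$$\Delta(u)\le\mathbb 1_\Omega+2\tau+\sum_{i\in I_s}|a_i|\frac{w_i}{\kappa}\big(\mu_{v(i)}(B(v(i)))+2\alpha\big).$$

Average over the pair and the copies, given $u$ and the observations. By (11) and Hölder's inequality,

$$F(x)-\tau\le H\,P(\Omega\mid u,\text{observations})+2H\tau+G+2\alpha\|w\|_r/\kappa .$$

The last term is at most $2H\tau$. Hence $E(F(x)-G)_+\le10H\tau$. Together with (12) and $F(x)\le H$, this gives

$$E|F(x)^r-G^r|\le2E(F(x)^r-G^r)_+\le20rH^r\tau .$$

*5.3.5. Concluding the proof.* The quantity $G^r$ is a sum of $O(N)$ functions of the variables $u_{B(v)}$, each bounded by $\kappa^{-r}/N$. Lemma 5.1 provides an estimate $S$ with $E|S-G^r|=O(N^{-1/2})$. For $\widehat F=(S_+)^{1/r}$ we obtain

$$E|\widehat F-F(x)|\le\big(20rH^r\tau+O(N^{-1/2})\big)^{1/r}.$$

For $r=1$ use $\min\{\widehat F,c\}$. Let $N\to\infty$, then $\tau\to0$, and finally $\varepsilon\to0$. □

## 6. Proof of Theorem 3

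A noisy word from a sufficiently large random code cannot be distinguished from a noisy uniform word. We impose inequalities that codewords violate and most other words satisfy. This gives (b). For (a), we replace each long inequality by many short ones, at the price of a small correction to the signal.

### 6.1. Setup

*6.1.1. The code.* Let $N=2^\nu$. For $u\in\{\pm1\}^N$ let $P_u=\mathcal N(u/20,I)$, and let $\bar P$ be the uniform mixture of these laws. Let $\mathcal C$ consist of $\lceil e^{N/100}\rceil$ independent uniform sign vectors, and let $P_{\mathcal C}$ be the mixture over $\mathcal C$. With $Y_1$ denoting one coordinate,

$$E\,\chi^2(P_{\mathcal C},\bar P)\le e^{-N/100}\big(1+E_{\bar P}\tanh^2(Y_1/20)\big)^N\le e^{-N/200}.$$

For each $\nu\ge1$, fix a code $\mathcal C$ satisfying this bound. Call $u$ *typical* if $\langle c,u\rangle\le N/4$ for all $c\in\mathcal C$. By Hoeffding's inequality, the fraction of words that are not typical is at most $\lceil e^{N/100}\rceil e^{-N/32}=o(1)$. So the mixture over codewords and the mixture over typical words are at total variation distance $o(1)$.

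*6.1.2. The signals.* A *literal* is a pair $z=(i,\pm)$, with value $z(u)=\pm u_i$. It is *true* for $c$ if $z(c)=1$. Divide $[0,1/3]$ into $2N$ equal intervals indexed by the literals. On each place a rescaled copy $\phi_z$ of one smooth bump, with $0\le\phi_z\le1$ and $\phi_z=1$ on the middle half $I_z$.

Put $\kappa_\nu=1+1/\nu$ and $\tau_\nu=c_0N^{-\beta}$. Let $b_\nu$ equal $-c_0\kappa_\nu^2/2$ on $[0,1/3]$ and $c_0\kappa_\nu$ on $[2/3,1]$, with a fixed smooth transition. For small $c_0>0$, all the functions

$$f_u=b_\nu+\tau_\nu\sum_zz(u)\phi_z$$

belong to $\Sigma$.

Given $n$, take the least $\nu$ with $n\tau_\nu^2/N\le1/400$. Then $\tau_\nu\asymp\mathcal R(n)$. Observing $f_u$ is equivalent to observing $au+\xi$ with $a\le1/20$. Thus the signals built from codewords and those built from typical words are asymptotically indistinguishable.

*6.1.3. The constraints.* A constraint of *level* $\nu$ will have the form

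$$\int g\,d\pi+\kappa_\nu\int g\,d\pi'\le c_0\kappa_\nu^2/2+\tau_\nu(1/4+\Delta), \tag{13}$$

where $\pi$ and $\pi'$ are probability measures on $[0,1/3]$ and $[2/3,1]$, and $\Delta\ge0$. Any family of such constraints defines a nonempty closed convex subset of $C[0,1]$.

Different levels do not interfere. At $g=b_\nu$, the left side of a constraint of level $\nu'$ equals

$$c_0\kappa_{\nu'}^2/2-c_0(\kappa_\nu-\kappa_{\nu'})^2/2 .$$

For $\nu'\ne\nu$ we have $|\kappa_\nu-\kappa_{\nu'}|\ge(\nu+1)^{-2}$, whereas $\tau_\nu$ decays exponentially. So for large $\nu$, every $g\le b_\nu+\tau_\nu$ satisfies all constraints of the other levels.

### 6.2. Proof of (b)

For a codeword $c$, let $\pi_c$ be uniform on the union of the intervals $I_z$ with $z$ true for $c$. Its density is 12. Define $\mathcal M$ by (13) for all levels and all codewords, with $\pi=\pi_c$, with $\pi'$ uniform, and with $\Delta=0$.

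At $g=f_u$ the left side is $c_0\kappa_\nu^2/2+\tau_\nu\langle c,u\rangle/N$. Hence $f_u\in\mathcal M$ for typical $u$ and large $\nu$. On the other hand, $f_c$ violates its own constraint by $3\tau_\nu/4$. The left side of that constraint is 12-Lipschitz in $L_1$, so $\Phi_r[f_c]\ge\tau_\nu/16$. By Section 6.1, $\mathcal R^*(n)\ge\tau_\nu/16$ for large $n$. □

### 6.3. Proof of (a)

**LEMMA 6.1.** *There is $k_0=k_0(r)$ with the following property. For every $N$ there are a finite set $V$ and functions $y_u\ge0$ on $V$, $u\in\{\pm1\}^N$, of normalized $r$-norm at most $1/48$. Further, for each $c\in\{\pm1\}^N$ there is a finitely valued random tuple $(z_1,\dots,z_{k_0},v_1,\dots,v_8,\Delta)$ such that:*

1. *each $z_t$ is uniform on the literals true for $c$, and each $v_l$ is uniform on $V$;*
2. *$\Delta\ge0$ and $E\Delta\le1/4$;*
3. *for every $u$ and every outcome,*

$$\frac1{k_0}\sum_tz_t(u)\le\frac{\langle c,u\rangle}{N}+\frac18\sum_ly_u(v_l)+\Delta . \tag{14}$$

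**PROOF.** For a list $J$ of literals, let $J(u)$ be the average of their values. Put $n_s=2^sk_0$ and choose $S\ge1$ with $n_S\ge16N$. Let $V$ consist of all tuples $v=(v^0,\dots,v^{S-1})$ in which $v^s$ is a list of $n_s$ literals. Put

$$y_u(v)=4\sum_{s<S}|v^s(u)| .$$

For uniform $v$, the number $v^s(u)$ is an average of $n_s$ independent fair signs. Khintchine's inequality gives $\|y_u\|_r\le C_rk_0^{-1/2}$, which is at most $1/48$ for large $k_0$.

Let $J_0,\dots,J_S$ be lists of lengths $n_0,\dots,n_S$, whose entries are independent and uniform on the literals true for $c$. Take $(z_t)=J_0$ and

$$\Delta=\max_u|J_S(u)-\langle c,u\rangle/N| .$$

This is the $\ell_1$-distance between an empirical law and the uniform law on $N$ points. Hence $E\Delta\le\sqrt{N/n_S}\le1/4$.

For $s<S$, split $J_{s+1}$ into two halves. From $J_s$ and one half $J'$, form two new lists of length $n_s$ as follows. At each position, a fair coin decides which new list receives the entry of $J_s$; the other receives the negated entry of $J'$. Each new list is uniform over all lists of length $n_s$. Their two averages add up to $J_s(u)-J'(u)$.

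Using both halves gives four lists $W_{s,1},\dots,W_{s,4}$ with

$$J_s(u)-J_{s+1}(u)=\frac12\sum_{l=1}^4W_{s,l}(u). \tag{15}$$

For $l\le4$, let $v_l$ have components $W_{s,l}$ at even $s$, and let $v_{4+l}$ have them at odd $s$. Fill the remaining components with independent uniform lists. Distinct indices $s$ of the same parity use disjoint sets of the lists $J_0,\dots,J_S$, so each $v_l$ is uniform on $V$. Summing (15) over $s$ gives (14). □

At level $\nu$, divide $[2/3,1]$ into equal intervals indexed by $V$, with middle halves $I_v$. Impose

$$\frac1{k_0}\sum_tg(x_t)+\frac{\kappa_\nu}{8}\sum_lg(x'_l)\le c_0\kappa_\nu^2/2+\tau_\nu(1/4+\Delta) \tag{16}$$

for every codeword, every outcome of its tuple, and all points $x_t\in I_{z_t}$ and $x_l'\in I_{v_l}$. Let $\mathcal M$ be defined by these constraints at all levels. By example (iii) of Section 2, it is $(k_0+8)$-determined.

Let $u$ be typical and $\nu$ large. Choose a continuous $\tilde y\ge0$, supported in $[2/3,1]$, that equals $y_u(v)$ on each $I_v$ and has $\|\tilde y\|_r\le1/48$. By (14) and $\kappa_\nu\ge1$, the function $f_u-\tau_\nu\tilde y$ satisfies (16) at level $\nu$. It satisfies the other levels by Section 6.1.3. Hence

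$$\Phi_r[f_u]\le\tau_\nu/48 .$$

Let $c$ be a codeword. Average (16) over its tuple and over uniformly chosen points $x_t$ and $x_l'$. Every $g\in\mathcal M$ then satisfies (13) with $\pi=\pi_c$, with $\pi'$ uniform on $\bigcup_vI_v$, and with $\Delta=1/4$. The left side is again 12-Lipschitz in $L_1$, and $f_c$ violates this inequality by $\tau_\nu/2$. Hence

$$\Phi_r[f_c]\ge\tau_\nu/24 .$$

The two priors of Section 6.1 are asymptotically indistinguishable, while the values of $\Phi_r$ on their supports differ by at least $\tau_\nu/48$. Therefore $\mathcal R^*_{\rm est}(n)\ge(1-o(1))\,\tau_\nu/96$. □
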